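\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,framed,xspace,enumitem,hyperref}
\setlist[itemize]{label=--}

\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Dn}{\mathsf{D}}
\DeclareMathOperator{\Open}{Open}
\DeclareMathOperator{\indeg}{indeg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Quadratic Lower Bounds through Distributed Token Dropping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the distributed complexity of the \emph{token dropping game} up to a factor of $\Delta^{o(1)}$. For games of height $L$ and maximum degree $\Delta$, Brandt et al.\ (SPAA 2021) left a gap between $\Omega(L+\Delta)$ and $O(L\cdot\Delta^2)$ rounds. We prove a lower bound of $\Omega(L\cdot\Delta)$ for $L\ge3$ and give an algorithm that runs in $L\cdot\Delta^{1+o(1)}$ rounds. Here and below we consider \local algorithms that know the parameters and whose running time is independent of the size of the graph.

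The lower bound comes from a direct-sum theorem: if each of $m$ maximal matching instances takes its input from the output of the previous one, then $\Omega(m\cdot\Delta)$ rounds are necessary. This theorem also yields a natural graph problem with a tight superlinear complexity in $\Delta$. In a $2$-colored graph where every node prefers partners of smaller degree, finding a weakly stable matching takes $\Theta(\Delta^2)$ rounds. Finally, we prove an $\Omega(\Delta^2)$ lower bound for the variant of stable orientations in which the load of a node is divided by its degree.
\end{abstract}

\section{Introduction}

Some graph problems can be solved by a distributed algorithm in time that depends on the maximum degree $\Delta$ but not on the number of nodes $n$. The best understood examples are bipartite maximal matching and maximal fractional matching, and both take $\Theta(\Delta)$ rounds \cite{HKP,MM,GHS}. Brandt, Keller, Rybicki, Suomela, and Uitto \cite{BKRSU} looked for a natural problem of this kind whose complexity is polynomial in $\Delta$ but more than linear. Their candidate was the stable orientation problem, and they conjectured that it needs $\Omega(\Delta^2)$ rounds. As a tool for solving it they introduced the token dropping game.

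We show that the tool is itself such a problem. The games that arise in \cite{BKRSU} have height up to $\Delta$, and at this height the complexity of token dropping is $\Delta^{2+o(1)}$. The same lower bound technique shows that a simple stable matching problem has complexity exactly $\Theta(\Delta^2)$.

Table~\ref{tab:summary} lists the results. Unless $n$ appears in a bound, it refers to deterministic algorithms in the \local model whose running time is independent of $n$. The nodes know $\Delta$ and the other parameters of the problem, and lower bounds are stated for sufficiently large $\Delta$.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Problem & Prior work & Upper bound & New lower bound & Thm.\\
\midrule
Token dropping, $L\ge3$ & $\Omega(L+\Delta)$, $O(L\Delta^2)$ \cite{BKRSU} & $L\cdot\Delta^{1+o(1)}$ & $\Omega(L\cdot\Delta)$ & \ref{thm:upper}, \ref{thm:lower}\\
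Token dropping, $L=\Delta$ & $\Omega(\Delta)$, $O(\Delta^3)$ \cite{BKRSU} & $\Delta^{2+o(1)}$ & $\Omega(\Delta^2)$ & \ref{thm:upper}, \ref{thm:lower}\\
Stable matching, $S\ge4$ ranks & $\Omega(\Delta)$ \cite{MM} & $O(S\cdot\Delta)$ & $\Omega(S\cdot\Delta)$ & \ref{thm:matching}\\
Stable matching, rank $=$ degree & & $O(\Delta^2)$ & $\Omega(\Delta^2)$ & \ref{thm:matching}\\
Relatively stable orientation & & $\Delta^{O(\Delta^2)}$ & $\Omega(\Delta^2)$ & \ref{thm:relative}\\
\bottomrule
\end{tabular}
\caption{Bounds for algorithms whose running time is independent of $n$. The upper bounds for stable matchings come from the standard greedy algorithm.}
\label{tab:summary}
\end{table}

\subsection{Token dropping game}

The nodes of a graph are arranged in levels $0,\dots,L$, and every edge joins two consecutive levels. Initially each node has either one token or none.
\begin{framed}
\noindent A move slides a token down an unused edge to an empty node, and uses up that edge. The task is to make moves until none is left.
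\end{framed}

\paragraph{Lower bound.}
With two levels the game is bipartite maximal matching. With more levels one might hope to work on all of them simultaneously and finish in about $L+\Delta$ rounds. We prove that $\Omega(L\cdot\Delta)$ rounds are necessary for $L\ge3$. This holds even if every node knows the entire graph, and the only unknown is which nodes of the top level have a token.

\paragraph{Efficient distributed algorithms.}
We solve the game in $L\cdot\Delta\cdot2^{O(\sqrt{\log\Delta\log\log\Delta})}$ rounds. For nodes that know $\Delta$, this answers the question of \cite{BKRSU} whether games with four levels can be solved in $o(\Delta^2)$ rounds.

\paragraph{New ideas.}
\begin{itemize}
\item To add up lower bounds, we need a notion of hardness that one subproblem can pass on to the next. We let the two sides of an edge take turns in revealing the input at growing distances. The edge is \emph{$t$-late} if the upper side can play so that, after distance $t$, it can still force a token through the edge and can still prevent one. We show that if half of the inputs of a matching instance are $t$-late, then half of its outputs are $(t+\Omega(\Delta))$-late.
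\item In the algorithm, we cannot afford a maximal matching among the available moves in each step. We run a knockout tournament among them instead. An edge that loses too often at one endpoint moves to a tournament in which that endpoint has fewer contestants.
\end{itemize}

\paragraph{Open question for future work.}
Can the game be solved in $O(L\cdot\Delta)$ rounds? We do not know this even for four levels.

\subsection{Application: stable matchings with common preferences}

Consider a $2$-colored bipartite graph, for example with customers on one side and servers on the other. Each node has a \emph{rank}. Every node prefers a partner of smaller rank, is indifferent between equal ranks, and prefers any partner to none.
\begin{framed}
\noindent Find a matching in which no two adjacent nodes both strictly prefer each other to their present situation.
\end{framed}
\noindent Such a matching is called \emph{weakly stable}. With $S$ ranks, a greedy algorithm finds one through $O(S)$ successive maximal matchings. We show that its running time $O(S\cdot\Delta)$ is optimal for $S\ge4$.

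A particularly simple case arises when the rank of a node is its degree, so that everyone prefers a partner with fewer alternatives. Then there is no input besides the $2$-colored graph, and an edge can check its own stability by looking at the adjacent edges. We prove that this problem has complexity $\Theta(\Delta^2)$.

\subsection{Application: stable orientations with relative loads}

In a stable orientation \cite{BKRSU}, every edge $(u,v)$ satisfies $\indeg(v)\le\indeg(u)+1$. The edges are customers, the nodes are identical servers, and no customer gains by switching. Suppose instead that the speed of a server is proportional to the number of its potential customers. We call an edge $(u,v)$ \emph{happy} if
\[
\frac{\indeg(v)}{\deg(v)}\le\frac{\indeg(u)+1}{\deg(u)},
\]
and we call an orientation \emph{relatively stable} if every edge is happy. On regular graphs the two notions coincide. We show that a relatively stable orientation can be found in time independent of $n$, and that this requires $\Omega(\Delta^2)$ rounds. The proof relies on unequal speeds, so it does not decide the conjecture of \cite{BKRSU} for identical servers.

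\paragraph{Open question for future work.}
Our upper bound for relatively stable orientations is exponential. Is there one that is polynomial in $\Delta$?

\subsection{Organization of the paper}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. The algorithm for token dropping is in Section~\ref{sec:alg} and the lower bound is in Section~\ref{sec:lower}; the two proofs can be read independently. Sections~\ref{sec:matching} and~\ref{sec:relative} contain the applications.

\section{Related work}\label{sec:related}

\subsection{Lower bounds as a function of the degree}

Round elimination \cite{Brandt19} gave the $\Omega(\Delta)$ lower bound for bipartite maximal matching \cite{MM} and tight bounds for its relaxations \cite{BO}. These bounds also hold in the Supported \local model, in which the communication graph is known in advance \cite{Supported}. For maximal matching in hypergraphs of rank $r$ there is a lower bound of $\Omega(\min\{\Delta r,\log_{\Delta r}n\})$ \cite{Hyper}. That bound is quadratic when $r=\Delta$, but the problem cannot be solved in time independent of $n$. An iterated problem appears in \cite{GHZ}, where a sequence of $\Delta$ constant-time games needs $\Omega(\Delta)$ classical rounds. In our setting each member of the sequence is already hard.

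Our proof borrows from three sources.
\begin{itemize}
\item Eliminating rounds on one fixed graph of high girth, and finishing with a counting argument, is the approach of \cite{SO,Supported}.
\item The game between the two sides of an edge goes back to Marks \cite{Marks} and was brought to the \local model in \cite{Trees}.
\item The induction in Lemma~\ref{lem:cover}, which tolerates a constant number of new exceptional edges per node and round, follows the pattern of the matching lower bounds \cite{MM,BO}.
\end{itemize}
What we add is the notion of a late edge and the proof that the delays of successive stages accumulate.

\subsection{Token dropping and stable solutions}

Czygrinow et al.\ \cite{CHSW} showed that stable assignments can be computed in time independent of $n$. Token dropping was introduced in \cite{BKRSU} to speed up their result, and our Lemma~\ref{lem:path} is a version of the extended traversal argument of that paper. A variant of the game with many tokens per node and an additive slack was later used for edge coloring \cite{EdgeCol}. We study the original game, which has no slack.

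Stable matching with arbitrary preferences needs $\Omega(n)$ rounds \cite{FKPS}. Common preferences are also known as master lists \cite{IMS}. Hirvonen and Ranjbaran \cite{HR} gave a truthful distributed mechanism for the case in which one side has common preferences. Its running time is linear in the number of preference classes and in the product of the maximum degrees of the two sides, up to an additive $O(\log^*n)$.

\section{Preliminaries}\label{sec:prelim}

We use the \local model \cite{Linial}. The nodes of a finite graph have unique identifiers and exchange messages of any size with their neighbors in synchronous rounds. After $T$ rounds, the output of a node is a function of the initial knowledge within distance $T$. The output on an edge is announced by both endpoints. A randomized algorithm must stop within its time bound and may fail with probability at most $1/n$.

In a $2$-colored bipartite graph of maximum degree $q$, the proposal algorithm finds a maximal matching in $O(q)$ rounds \cite{HKP}. We also use the Chernoff bound $\Pr[X\le\mathbb{E}X/2]\le e^{-\mathbb{E}X/8}$. It holds for sums of independent hypergeometric variables, because sampling without replacement does not increase exponential moments \cite[Theorem~4]{Hoeffding}.

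In a token dropping game, the upper endpoint of an edge is a \emph{parent} of the lower one, which is its \emph{child}. Each node knows which of its neighbors are parents. Let $x_v\in\{0,1\}$ be the initial number of tokens at $v$. Given a solution, let $f(e)=1$ if edge $e$ is used and $f(e)=0$ otherwise. The final number of tokens at $v$ is
\begin{equation}\label{eq:y}
y(v)=x_v+\sum_{u\text{ parent of }v}f(uv)-\sum_{u\text{ child of }v}f(vu).
\end{equation}
Every solution has the following two properties, and the lower bound uses nothing else.
\begin{enumerate}[label=(T\arabic*)]
\item Every node $v$ has $y(v)\in\{0,1\}$.
\item If $u$ is a parent of $v$, $f(uv)=0$, and $y(u)=1$, then $y(v)=1$.
\end{enumerate}

\section{Solving the token dropping game}\label{sec:alg}

\begin{theorem}\label{thm:upper}
If the nodes know $L$ and $\Delta$, the token dropping game can be solved deterministically in $L\cdot\Delta\cdot2^{O(\sqrt{\log\Delta\log\log\Delta})}$ rounds.
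\end{theorem}

\subsection{An overview of the algorithm}

The algorithm proceeds in \emph{steps}. An edge is \emph{movable} in a step if, at the start of the step, it is unused, its upper endpoint has a token, and its lower endpoint has none. The movable edges form a bipartite graph between occupied and empty nodes. In each step we select a matching of movable edges and move the tokens along it. It suffices to ensure that no edge is movable too often.

\begin{lemma}\label{lem:path}
If every edge is movable in at most $N$ steps, then after $L\cdot N$ steps no edge is movable.
\end{lemma}
\begin{proof}
Only finitely many moves are made. After the last one no edge is movable, since it would stay movable forever. Let $t_0$ be the last step with a move, if there is one, and let $e_0$ be an edge used in it. Extend $e_0$ to a path as follows. At the bottom, repeatedly append the last edge along which the current end node passes a token. At the top, repeatedly append the last edge along which the current end node receives a token. The path has at most $L$ edges.

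Consider the start of a step $t\le t_0$, and call an edge \emph{pending} if it is used in step $t$ or later. Suppose that the lower endpoint of $e_0$ is occupied. This node must pass its token on before $e_0$ can be used. Hence the next edge down the path exists and is pending. We repeat the argument until we reach an empty node, and the path edge entering that node is movable. Symmetrically, if the upper endpoint of $e_0$ is empty, we find a movable edge higher on the path. If neither case applies, $e_0$ itself is movable. So in each of the first $t_0$ steps some edge of the path is movable, and $t_0\le L\cdot N$.
\end{proof}

\subsection{The tournament}

By rounding $\Delta$ up we may assume that $\Delta=2^h$ with $h\ge2$. Set
\[
p=\bigl\lceil\sqrt{h\log_2h}\,\bigr\rceil,\qquad q=2^p,\qquad R=\lceil h/p\rceil,\qquad C=2(h+1)(R+1).
\]
Every edge has an \emph{upper grade} $a$ and a \emph{lower grade} $b$, and the pair $(a,b)$ is its \emph{class}. Both grades start at $h$ and can only decrease. We will maintain the following invariant.
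\begin{enumerate}[label=(I)]
\item For every node $v$ and all integers $a,b$, at most $2^a$ edges from $v$ to its children have ever had upper grade $a$, and at most $2^b$ edges from $v$ to its parents have ever had lower grade $b$.
\end{enumerate}
In particular, grades never become negative.

\paragraph{Algorithm details.}
Each step begins with one tournament per class, and all tournaments run in parallel. For class $(a,b)$, let $\mu=\min\{a,b\}$ and $\rho=\lceil\mu/p\rceil\le R$, and let $F_0$ be the set of movable edges of the class. For $i=0,\dots,\rho-1$ we do the following.
\begin{itemize}
\item Every node divides its edges in $F_i$ into as few groups of size at most $q$ as possible.
\item We compute a maximal set $F_{i+1}\subseteq F_i$ with at most one edge in each group. This is a bipartite maximal matching problem on the groups, and it takes $O(q)$ rounds.
\item Each edge of $F_i\setminus F_{i+1}$ shares a group with an edge of $F_{i+1}$ at some endpoint. It records one \emph{$i$-strike} from one such endpoint.
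\end{itemize}
By (I), an upper endpoint has at most $\lceil2^a/q^\rho\rceil\le2^{a-\mu}$ edges in $F_\rho$, and a lower endpoint has at most $2^{b-\mu}$. One of these bounds is $1$, so $F_\rho$ is a disjoint union of stars.

Next we go through the $(h+1)^2$ classes in a fixed order. In each star, if the center is still unmatched in this step, it is matched to a still unmatched leaf, provided that there is one. The tokens move along the resulting matching. An edge of $F_\rho$ that is not selected has a matched endpoint, and it records one \emph{$\rho$-strike} from one such endpoint.

Finally we update the grades. The thresholds of the class are
\[
\theta_i=(5Cq)^{\rho-i}\cdot C\Delta/2^\mu\qquad(0\le i\le\rho).
\]
Suppose that, for some $i$, an edge has now recorded $\theta_i$ many $i$-strikes from the same endpoint. Then its grade at that endpoint decreases by one and all its strike counts are reset. A step takes $O(Rq+h^2)$ rounds in total.

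\begin{lemma}\label{lem:count}
While an edge is in a given class, it belongs to $F_i$ in at most $5\theta_i$ steps.
\end{lemma}
\begin{proof}
In each such step the edge is either used or records a $j$-strike for some $j\ge i$. So the number of these steps is at most $1+2\sum_{j\ge i}\theta_j\le5\theta_i$.
\end{proof}

\begin{lemma}\label{lem:invariant}
Invariant \textup{(I)} always holds.
\end{lemma}
\begin{proof}
It holds initially, and it always holds for grade $h$. Assume that it holds at the start of step $t$. Fix a node $v$ and a class $(a,b)$. We count the $i$-strikes that $v$ gives in this class, as an upper endpoint, during steps $1,\dots,t$.

For $i<\rho$, each appearance of an edge of $v$ in $F_{i+1}$ accounts for at most $q$ such strikes. By (I) and Lemma~\ref{lem:count}, their number is at most
\[
q\cdot2^a\cdot5\theta_{i+1}=2^a\theta_i/C.
\]
Node $v$ gives $\rho$-strikes only in steps in which it is matched, and there are at most $\Delta$ of those. In each it has at most $2^{a-\mu}$ edges in $F_\rho$. So it gives at most $\Delta2^{a-\mu}=2^a\theta_\rho/C$ such strikes.

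Thus, for each $b$ and $i$, at most $2^a/C$ edges reach the threshold. Summing over $b$ and $i$, at most $(h+1)(R+1)2^a/C=2^{a-1}$ edges from $v$ to its children have obtained upper grade $a-1$ by the start of step $t+1$. The argument for lower grades is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An edge visits at most $2h+1$ classes. By Lemma~\ref{lem:count} and $q^\rho\le q2^\mu$, it is movable in at most $5\theta_0\le(5C)^{R+1}q\Delta$ steps in each of them. By Lemma~\ref{lem:path}, the game is solved after
\[
L\cdot(2h+1)(5C)^{R+1}q\Delta\cdot O(Rq+h^2)=L\cdot\Delta\cdot2^{O(\sqrt{h\log h})}
\]
rounds.
\end{proof}

\section{Multiplicative lower bound for token dropping}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $L\ge3$ and let $\Delta$ be sufficiently large. On $n$-node graphs, the token dropping game requires
\begin{itemize}
\item $\Omega(\min\{L\Delta,\log_\Delta n\})$ rounds for deterministic algorithms, and
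\item $\Omega(\min\{L\Delta,\log_\Delta\log n\})$ rounds for randomized algorithms.
\end{itemize}
This holds even if the graph is known to all nodes. In particular, an algorithm whose running time is independent of $n$ needs $\Omega(L\cdot\Delta)$ rounds.
\end{theorem}

\subsection{The relay problem}

A \emph{relay network} with $m$ stages consists of sets $W_0,\dots,W_m$ of edges called \emph{wires}, together with further edges called \emph{links}. Every node $z$ lies on exactly one wire, denoted by $w_z$. The upper endpoint of a wire is a \emph{receiver} and the lower endpoint is a \emph{sender}. The receivers of $W_0$ are called \emph{sources}. For $1\le j\le m$, \emph{stage $j$} consists of the senders of $W_{j-1}$, the receivers of $W_j$, and links between these two sets. Every link belongs to a stage, and its upper endpoint is the sender. Thus the network has $2m+2$ levels, with the sources on top.

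In the \emph{relay problem}, each source $s$ has an input bit $x_s$. The output is a bit $f(e)$ for every edge. An edge with $f(e)=1$ is \emph{used}, and a node with a used link is \emph{matched}. The rules are as follows.
\begin{enumerate}[label=(R\arabic*)]
\item Every source $s$ has $f(w_s)=x_s$.
\item A sender has at most one used link, and none if its wire is unused.
\item A receiver that is not a source has at most two used links. Its wire is used if and only if it is matched.
\item If a sender is unmatched and its wire is used, then all its links lead to matched receivers.
\end{enumerate}
One way to solve the problem is to compute $m$ maximal matchings in turn, where the matched receivers of one stage activate the senders of the next. Allowing two links in (R3) only makes the problem easier. We need this freedom because a receiver in the token dropping game can pass on one token and keep another.

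A \emph{$T$-round algorithm} for a fixed network assigns a valid output to every input. For every edge $e$ and each endpoint $z$ of $e$, the bit $f(e)$ must be determined by the input bits within distance $T$ of $z$. The following direct-sum theorem is the source of all our lower bounds.

\begin{theorem}\label{thm:relay}
For all integers $m\ge1$ and $d\ge200$ there is a relay network with $m$ stages and $d^{O(md)}$ nodes on which every algorithm needs at least $md/100$ rounds. Each sender in it has at most $d$ links and each receiver has at most $8d$ links.
\end{theorem}

We use networks of high girth in which each stage is well mixed.

\begin{lemma}\label{lem:graph}
For $d\ge200$ and $g\ge m\ge1$ there is a relay network with $m$ stages, $d^{O(g)}$ nodes, and girth greater than $g$, in which senders have at most $d$ links and receivers have at most $8d$ links. Moreover, each stage has the following properties, where $M$ is its number of senders.
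\begin{itemize}
\item It has $M/8$ receivers.
\item If $A$ contains at least a quarter of its senders and $B$ contains at least half of its receivers, then there are at least $dM/20$ links between $A$ and $B$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N=12g\,8^m(8d+1)^g$ and $|W_j|=8^{m-j}N$. There are at most $3\cdot8^mN=d^{O(g)}$ nodes. In every stage we do the following $d$ times, independently: give each sender one new port and each receiver eight new ports, and join these ports by a uniformly random bijection.

For fixed $A$ and $B$ as in the statement, the number of links between them is a sum of $d$ independent hypergeometric variables, and its mean is at least $dM/8$. It is below $dM/16$ with probability at most $e^{-dM/64}$. A stage has at most $2^{2M}$ pairs $(A,B)$, and $2^{2M}e^{-dM/64}\le e^{-M}$. So the probability that some pair in some stage has fewer than $dM/16$ links is at most $me^{-8N}<1/2$.

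Next we count the cycles of length at most $g$, including pairs of parallel links. Each of them can be described by a start node and a sequence of at most $g$ ports, with a link as its last edge. Here a wire counts as one more port. Follow a fixed description, revealing the links on the way. To close a cycle, the last link must be new and must lead to the start node. Its far end is uniform among at least $8N-g$ free ports, so this has probability at most $8/(8N-g)\le2/N$. The expected number of short cycles is therefore at most
\[
3\cdot8^mN\cdot g(8d+1)^g\cdot2/N=N/2.
\]
By Markov's inequality, some outcome has at most $N$ short cycles and at least $dM/16$ links for every pair $(A,B)$. Delete one link from each short cycle. Since $N\le dM/80$, every pair keeps at least $dM/20$ links.
\end{proof}

For the proof of Theorem~\ref{thm:relay}, set
\[
r=\lfloor d/50\rfloor,\qquad\tau=mr-1,
\]
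and let $G$ be the network of Lemma~\ref{lem:graph} with $g=2\tau+3$. Every ball of radius $\tau+1$ in $G$ induces a tree. As $d\ge200$, we have $\tau\ge md/100$. We assume for a contradiction that there is an algorithm $f$ for $G$ that takes at most $\tau-1$ rounds.

\subsection{Forcing}

Every edge has one sender and one receiver as its endpoints. We say that senders \emph{move} at even times and receivers move at odd times. For $0\le t\le\tau$, let $V_t(e)$ be the ball of radius $t$ around the endpoint of $e$ that moves at time $t$, and let $V_{-1}(e)=\emptyset$. Then
\[
V_{-1}(e)\subseteq V_0(e)\subseteq\dots\subseteq V_\tau(e).
\]
A \emph{$t$-predicate on $e$} is a Boolean function of the input that depends only on the bits in $V_t(e)$. A \emph{predicate on $e$} is a $\tau$-predicate. For example, $[f(e)=1]$ is a predicate on $e$.

\begin{definition}
Let $P$ be a predicate on $e$ and let $z$ be an endpoint of $e$. Put $\langle z\rangle_\tau P=P$. For $t=\tau,\dots,0$, obtain $\langle z\rangle_{t-1}P$ from $\langle z\rangle_tP$ by quantifying over the bits in $V_t(e)\setminus V_{t-1}(e)$. The quantifier is existential if $z$ moves at time $t$, and universal otherwise. We write $\Up_tP$ for $\langle z\rangle_tP$ if $z$ is the upper endpoint of $e$, and $\Dn_tP$ if it is the lower endpoint.
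\end{definition}

Thus $\langle z\rangle_tP$ is a $t$-predicate. It says that, given the bits in $V_t(e)$, the side of $z$ can force $P$ when the two sides take turns in choosing the remaining bits. For $t=-1$ it is a constant. Directly from the definition, for $s\le t$,
\[
\neg\Up_tP=\Dn_t\neg P,\qquad\Up_s\Up_tP=\Up_sP,\qquad\Dn_s\Dn_tP=\Dn_sP.
\]
If $P$ is a $t$-predicate, then $\Up_tP=\Dn_tP=P$. If $z$ does not move at time $t$, then $\langle z\rangle_{t-1}P$ implies $\langle z\rangle_tP$ on the same input.

These definitions make sense in any locally finite graph whose edges join senders to receivers. In any such graph, strategies that control separate regions can be played simultaneously.

\begin{lemma}\label{lem:simul}
Let $H,O_1,\dots,O_k$ be disjoint sets of nodes. Suppose that exactly one edge $e_i=a_io_i$ leaves $O_i$, where $o_i\in O_i$ and $a_i\in H$. Let $P_i$ be a predicate on $e_i$, and let $-1\le s\le\tau$. If some input satisfies all $\langle o_i\rangle_sP_i$, then some input satisfies all $P_i$.
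\end{lemma}
\begin{proof}
Given an input that satisfies all $\langle o_i\rangle_{t-1}P_i$, we construct one that satisfies all $\langle o_i\rangle_tP_i$. For every $i$ such that $o_i$ moves at time $t$, there are values for the bits in $X_i=V_t(e_i)\setminus V_{t-1}(e_i)$ that make $\langle o_i\rangle_tP_i$ true. The set $X_i$ lies in $O_i$, and its nodes are at distance at least $t$ from $a_i$. In particular these sets are disjoint, so we can make all the changes at once.

For $j\ne i$, every path from $o_j$ to $X_i$ passes through $a_i\ne o_j$. Hence $X_i$ misses the ball of radius $t$ around $o_j$. If $o_j$ moves at time $t$, this ball is $V_t(e_j)$, so $\langle o_j\rangle_tP_j$ holds after all the changes. Otherwise $V_{t-1}(e_j)$ is contained in this ball. Then $\langle o_j\rangle_{t-1}P_j$ still holds, and it implies $\langle o_j\rangle_tP_j$.
\end{proof}

Call predicates \emph{incompatible} if no input satisfies all of them. We apply Lemma~\ref{lem:simul} with $H=\{z\}$ in the tree of radius $\tau+1$ around a node $z$ of $G$, and obtain the following rule.

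\begin{corollary}\label{cor:node}
Consider incompatible predicates on distinct edges at one node $z$ of $G$. Apply $\Up_t$ to those on edges to parents of $z$, and $\Dn_t$ to those on edges to children of $z$. The resulting predicates are incompatible.
\end{corollary}

\subsection{Late wires}

\begin{definition}
For a wire $w$, let
\[
\Open_t(w)=\Up_t[f(w)=0]\wedge\Up_t[f(w)=1].
\]
The wire is \emph{$t$-late} if the constant $\Up_{-1}\Open_t(w)$ is true.
\end{definition}

No wire is $\tau$-late, because $\Open_\tau(w)$ is false on every input. On the other hand, the wire of a source $s$ is $(-1)$-late. Indeed, $f(w_s)=x_s$, and the bit $x_s$ is quantified at time $1$, when $s$ moves.

For a link $e$, we write
\[
P_t(e)=\Up_t[f(e)=1],\qquad Q_t(e)=\Dn_t[f(e)=1].
\]
These say that the sender, respectively the receiver, can force the link to be used. By duality, $\neg P_t(e)=\Dn_t[f(e)=0]$ and $\neg Q_t(e)=\Up_t[f(e)=0]$.

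\begin{lemma}\label{lem:basic}
Let $u$ be a sender and let $v$ be a receiver that is not a source. For every $t$ and every input:
\begin{enumerate}[label=\textup{(\alph*)}]
\item At most two links of $v$ satisfy $P_t$, and at most one link of $u$ satisfies $Q_t$.
\item If $\Up_t[f(w_u)=0]$ holds, then no link of $u$ satisfies $Q_t$.
\item If no link of $v$ satisfies $Q_t$, then $\Up_t[f(w_v)=0]$ holds.
\end{enumerate}
Moreover, $\Up_{-1}[f(w)=0]$ is true for every wire $w$.
\end{lemma}
\begin{proof}
By (R2) and (R3), each of the following is impossible: three used links at $v$; two used links at $u$; an unused wire and a used link at $u$; a used wire and only unused links at $v$. Corollary~\ref{cor:node} turns these facts into (a), (b), and (c). For (c) we also use $\neg\Dn_t[f(w_v)=1]=\Up_t[f(w_v)=0]$. The last claim holds in $W_0$, and it passes from $W_{j-1}$ to $W_j$ by (b) and (c).
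\end{proof}

The next lemma is the round elimination step. It divides the links into those charged to the sender and those charged to the receiver. Under suitable conditions on its wire, a node that cannot force any of its links to be used is charged for only a few links.

\begin{lemma}\label{lem:cover}
Let $-1\le t\le t'\le\tau$. There is a $t$-predicate $K(e)$ on every link $e$ such that the following hold for every input, every sender $u$, and every receiver $v$ that is not a source.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Up_t[f(w_u)=1]$ holds and no link of $u$ satisfies $P_t$, then at most $2(t'-t)$ links of $u$ satisfy $K$.
\item If $\Dn_t\neg\Open_{t'}(w_v)$ holds and no link of $v$ satisfies $Q_t$, then at most $2(t'-t)$ links of $v$ satisfy $\neg K$.
\end{enumerate}
\end{lemma}
\begin{proof}
We fix $t'$ and use downward induction on $t$.

\emph{Base case $t=t'$.} Let $Z(e)$ say that the receiver of link $e$ is unmatched. This is a predicate on $e$, since the algorithm takes at most $\tau-1$ rounds. Put $K(e)=\Dn_tZ(e)$.

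For (i), fix a link $e$ of $u$. Note that $Z(e)$ implies $f(e)=0$. So by (R4), the predicates $[f(w_u)=1]$, $Z(e)$, and $[f(e')=0]$ for all other links $e'$ of $u$ are incompatible. By Corollary~\ref{cor:node}, so are $\Up_t[f(w_u)=1]$, $K(e)$, and the predicates $\neg P_t(e')$. Hence $K(e)$ is false under the hypotheses of (i).

For (ii), the first hypothesis says that $\Open_t(w_v)$ is false. The second gives $\Up_t[f(w_v)=0]$ by Lemma~\ref{lem:basic}(c). Therefore $\Up_t[f(w_v)=1]$ is false, which means that $\Dn_t[f(w_v)=0]$ is true. For each link $e$ of $v$, the predicates $\neg Z(e)$ and $[f(w_v)=0]$ are incompatible by (R3). By Corollary~\ref{cor:node}, $\Up_t\neg Z(e)=\neg K(e)$ is false.

\emph{Inductive step.} Let $K$ be given for time $t\ge0$, and let $k=2(t'-t)$. We construct $K'$ for time $t-1$.

Suppose first that receivers move at time $t$. Put
\[
K'(e)=\Dn_{t-1}\bigl(K(e)\wedge\neg P_t(e)\bigr).
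\]
Choose any $k+1$ links of $u$. By (i) at time $t$, the following are incompatible: $\Up_t[f(w_u)=1]$ on the wire, $K\wedge\neg P_t$ on the chosen links, and $\neg P_t$ on the other links. By Corollary~\ref{cor:node}, so are $\Up_{t-1}[f(w_u)=1]$ on the wire, $K'$ on the chosen links, and $\neg P_{t-1}$ on the other links. This proves (i) at time $t-1$, even with the bound $k$.

For (ii), no neighbor of $v$ moves at time $t$. So the predicates
\[
\Dn_{t-1}\neg\Open_{t'}(w_v),\qquad\neg Q_{t-1}(e)=\Up_{t-1}\neg Q_t(e),\qquad\neg K'(e)=\Up_{t-1}\bigl(\neg K(e)\vee P_t(e)\bigr)
\]
imply $\Dn_t\neg\Open_{t'}(w_v)$, $\neg Q_t(e)$, and $\neg K(e)\vee P_t(e)$, respectively. Thus the hypotheses of (ii) at time $t-1$ imply those at time $t$, and at most $k$ links of $v$ satisfy $\neg K$. At most two satisfy $P_t$, by Lemma~\ref{lem:basic}(a). So at most $k+2$ satisfy $\neg K'$.

Suppose now that senders move at time $t$. Put
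\[
K'(e)=\Dn_{t-1}\bigl(K(e)\vee Q_t(e)\bigr),\qquad\text{so that}\qquad\neg K'(e)=\Up_{t-1}\bigl(\neg K(e)\wedge\neg Q_t(e)\bigr).
\]
By (ii) at time $t$, the following are incompatible at $v$: $\Dn_t\neg\Open_{t'}(w_v)$ on the wire, $\neg K\wedge\neg Q_t$ on any $k+1$ chosen links, and $\neg Q_t$ on the other links. Corollary~\ref{cor:node} gives (ii) at time $t-1$ with the bound $k$.

For (i), no neighbor of $u$ moves at time $t$. So the hypotheses of (i) at time $t-1$ imply those at time $t$, and $K'$ implies $K\vee Q_t$. By (i) at time $t$ and Lemma~\ref{lem:basic}(a), at most $k+1$ links of $u$ satisfy $K'$.
\end{proof}

\subsection{Each stage adds a delay}

\begin{lemma}\label{lem:stage}
Let $1\le j\le m$ and $-1\le t\le\tau-r$. If at least half of the wires in $W_{j-1}$ are $t$-late, then at least half of the wires in $W_j$ are $(t+r)$-late.
\end{lemma}
\begin{proof}
Let $H$ be stage $j$ and let $M$ be its number of senders. Let $B$ be the set of its receivers whose wires are not $(t+r)$-late. Assume for a contradiction that $B$ contains at least half of the receivers of $H$. Take the predicates $K$ of Lemma~\ref{lem:cover} for $t'=t+r$. We set the following \emph{targets}:
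\begin{itemize}
\item $\Open_t(w)$ on each $t$-late wire $w\in W_{j-1}$;
\item $\Up_t[f(w)=0]$ on each other wire $w\in W_{j-1}$;
\item $\Dn_t\neg\Open_{t+r}(w_v)$ on the wire of each $v\in B$.
\end{itemize}
Each target $P$ satisfies $\langle o\rangle_{-1}P$, where $o$ is the endpoint of its wire outside $H$. For the first kind this is the definition of lateness. For the second it is the last claim of Lemma~\ref{lem:basic}. For the third it follows from $\Dn_{-1}\neg\Open_{t+r}(w_v)=\neg\Up_{-1}\Open_{t+r}(w_v)$.

In $G$ the regions behind different wires overlap, so we separate them. Let $G'$ consist of $H$ and, attached at each node $a$ of $H$, the tree of all non-backtracking walks in $G$ that start from $a$ along $w_a$. Map each node of $H$ to itself and each walk to its last node. This map is a bijection on the edges at every node. By the girth of $G$, it maps the ball of radius $\tau+1$ around any node of $G'$ isomorphically onto the corresponding ball of $G$.

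Give every copy of a source in $G'$ its own input bit. Through the map, each predicate on an edge $e$ incident to $H$ becomes a predicate on $e$ in $G'$, and this commutes with the forcing operators. The assertions of Lemma~\ref{lem:basic}(a)--(c) and Lemma~\ref{lem:cover} at a node involve only the bits within distance $\tau+1$ of that node, and they hold for all values of these bits. Hence they hold at the nodes of $H$ for every input of $G'$.

Lemma~\ref{lem:simul} applies in $G'$ with $s=-1$. It gives an input that satisfies all targets, and we evaluate all predicates on this input. Every wire in $W_{j-1}$ satisfies $\Up_t[f(w)=0]$. So by Lemma~\ref{lem:basic}(b), no link of $H$ satisfies $Q_t$. By Lemma~\ref{lem:basic}(a), at most $2\cdot M/8=M/4$ links of $H$ satisfy $P_t$. Let $A$ be the set of senders of $H$ that have a $t$-late wire and no link satisfying $P_t$. Then $|A|\ge M/2-M/4=M/4$.

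Now Lemma~\ref{lem:cover}(i) applies to every node of $A$, and Lemma~\ref{lem:cover}(ii) applies to every node of $B$. Each link between $A$ and $B$ satisfies $K$ or $\neg K$. So the number of these links is at most
\[
2r|A|+2r|B|\le\frac{2d}{50}\cdot\frac{9M}{8}<\frac{dM}{20}.
\]
This contradicts Lemma~\ref{lem:graph}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}]
All wires in $W_0$ are $(-1)$-late. By Lemma~\ref{lem:stage} and induction, at least half of the wires in $W_j$ are $(jr-1)$-late. For $j=m$ this gives a $\tau$-late wire, which is impossible. Hence every algorithm for $G$ needs at least $\tau\ge md/100$ rounds.
\end{proof}

It remains to connect the relay problem with the game.

\begin{lemma}\label{lem:reduction}
In a relay network, place a token on each source $s$ with $x_s=1$ and on no other node. If $f$ satisfies \textup{(T1)} and \textup{(T2)}, then it solves the relay problem.
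\end{lemma}
\begin{proof}
The wire of a sender is its only edge to a parent, so (T1) gives (R2). The wire of a receiver $v$ is its only edge to a child, so by (T1) the node $v$ has at most two used links.

If $w_v$ is used, then $y(v)\ge0$ shows that $v$ has an initial token or a used link. If $w_v$ is unused, then the sender on this wire ends empty. In that case (T2) gives $y(v)=0$, so $v$ has neither an initial token nor a used link. This proves (R1) and (R3).

Finally, an unmatched sender with a used wire ends with a token. By (T2), so do all its children, and therefore they are matched. This is (R4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lambda=\min\{L\Delta,\log_\Delta n\}$. The game cannot be solved in zero rounds, so we may assume that $\lambda$ exceeds a large constant. For a small constant $c>0$, set
\[
d=\bigl\lfloor\min\{(\Delta-1)/8,\ c\lambda\}\bigr\rfloor,\qquad m=\bigl\lfloor\min\{(L-1)/2,\ c\lambda/d\}\bigr\rfloor.
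\]
Then $d\ge200$, $m\ge1$, $md\le c\lambda$, and $md=\Omega(\lambda)$. The network of Theorem~\ref{thm:relay} has height $2m+1\le L$, maximum degree at most $8d+1\le\Delta$, and $d^{O(md)}\le n$ nodes. Pad it with isolated nodes and fix the identifiers. By Lemma~\ref{lem:reduction}, a deterministic algorithm for the game solves the relay problem on this network, so it needs $\Omega(\lambda)$ rounds.

For randomized algorithms we use a union bound over the inputs, as in \cite{CKP}. Take $\lambda=\min\{L\Delta,\log_\Delta\log_2n\}$. The network then has fewer than $\log_2n$ nodes before padding, so there are fewer than $n$ inputs. Hence some choice of the random bits succeeds on all inputs. Fixing it gives a deterministic algorithm for the relay problem.
\end{proof}

\section{Stable matchings with common preferences}\label{sec:matching}

\begin{theorem}\label{thm:matching}
Consider weakly stable matchings in $2$-colored bipartite graphs of maximum degree $\Delta$, for sufficiently large $\Delta$. For deterministic algorithms that know the parameters and run in time independent of $n$, the round complexity is
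\begin{itemize}
\item $\Theta(S\cdot\Delta)$ if the ranks are inputs from $\{1,\dots,S\}$, where $S\ge4$;
\item $\Theta(\Delta^2)$ if the rank of each node is its degree.
\end{itemize}
\end{theorem}

Here and in the next section we attach private gadgets to the nodes of a relay network. In particular, every source $s$ gets a new neighbor $s'$. The bit $x_s$ affects only the rank of $s'$ or the part of the graph behind $s'$. Nodes that are not needed for a given input are kept as isolated nodes, so $n$ and the identifiers do not depend on the input. After $T$ rounds, the output of a node of the relay network then depends only on the bits of the sources within distance $T$. The \emph{depth} of a node in the relay network is the number of levels above it, so depths range from $0$ to $2m+1$.

\begin{lemma}\label{lem:stable}
Suppose that a relay network has been extended in this way and that the following preferences are strict.
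\begin{itemize}
\item A source $s$ has $s'$ as its first choice if $x_s=1$, and then $s'$ is a leaf. If $x_s=0$, its first choice is its wire.
\item Any other receiver prefers its links to its wire, and its wire to all added edges.
\item A sender prefers its wire to all its other edges, and its links to all added edges.
\end{itemize}
Given a weakly stable matching, declare a link used if it is in the matching, and a wire used if it is not. This solves the relay problem.
\end{lemma}
\begin{proof}
Two nodes that are each other's strict first choice must be paired. So $s$ is paired with $s'$ if $x_s=1$, and along its wire if $x_s=0$. This gives (R1). Rule (R2) holds in any matching.

Consider a receiver that is not a source. If one of its links is in the matching, then its wire is not. If none is, then its wire must be in the matching, since otherwise both endpoints would strictly prefer it. This gives (R3).

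Finally, suppose that the matching contains neither the wire nor a link of a sender $u$. Then $u$ strictly prefers each link $uv$ to its present situation. By stability, the matching contains a link of $v$. This gives (R4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
For the upper bounds, let the weight of an edge be the sum of the ranks of its endpoints. For $k=2,\dots,2S$, add a maximal matching among the edges of weight $k$ whose endpoints are both still free. This takes $O(S\cdot\Delta)$ rounds. Every edge $uv$ has an endpoint, say $u$, whose matching edge has weight at most that of $uv$. Then $u$ does not strictly prefer $v$ to its partner, so the matching is weakly stable. If ranks are degrees, we take $S=\Delta$.

For the first lower bound, use Theorem~\ref{thm:relay} with $m=\lfloor S/2\rfloor-1$ and $d=\lfloor(\Delta-1)/8\rfloor$. Give rank $i+1$ to the nodes of depth $i$. Let $s'$ be a leaf of rank $1$ if $x_s=1$, and of rank $S$ if $x_s=0$. Lemma~\ref{lem:stable} applies, so $md/100=\Omega(S\cdot\Delta)$ rounds are needed.

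For the second lower bound, use $m=\lfloor\Delta/5\rfloor$ and $d=\lfloor\Delta/20\rfloor$. A \emph{filler} is a new neighbor that has $\Delta-1$ leaves of its own, and hence degree $\Delta$. Let $s'$ be a leaf if $x_s=1$ and a filler if $x_s=0$. Attach further fillers until each node of depth $i$ has degree exactly $8d+1+i$. These degrees increase strictly with the depth and are smaller than $\Delta$. The graph has a $2$-coloring that does not depend on the input. Lemma~\ref{lem:stable} applies again, so $md/100=\Omega(\Delta^2)$ rounds are needed.
\end{proof}

\section{Stable orientations with relative loads}\label{sec:relative}

\begin{theorem}\label{thm:relative}
If the nodes know $\Delta$, a relatively stable orientation can be found deterministically in $\Delta^{O(\Delta^2)}$ rounds. For sufficiently large $\Delta$, every deterministic algorithm for this problem whose running time is independent of $n$ needs $\Omega(\Delta^2)$ rounds.
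\end{theorem}

\subsection{A lower bound}

Take the network of Theorem~\ref{thm:relay} with $m=d=\lfloor\Delta/50\rfloor$. For a node $z$ of depth $i$, let $k_z=10d+i$. Let $c_z\le d$ be its number of children, and put $x_z=0$ if $z$ is not a source.

Attach $3k_z+1-c_z+x_z$ leaves to $z$. Then raise its degree to $4k_z+2\le\Delta$ by adding \emph{outlets}. An outlet is an edge from $z$ to a corner of a new triangle. Since $z$ has at most $8d$ parents, it gets at least $k_z-8d\ge1$ outlets. The bit $x_s$ only decides whether one particular neighbor $s'$ of $s$ is a leaf or a corner of a triangle.

\begin{lemma}\label{lem:gadgets}
In a relatively stable orientation, all leaf edges at $z$ point to $z$ and all outlets point away from $z$.
\end{lemma}
\begin{proof}
We first show that $\indeg(z)/\deg(z)>2/3$. If an edge points from $z$ to a leaf, its happiness gives $\indeg(z)\ge\deg(z)-1$. Otherwise $\indeg(z)\ge3k_z+1-d>\frac23(4k_z+2)$.

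Suppose that an outlet points from a corner $a$ to $z$. Its happiness gives $(\indeg(a)+1)/3>2/3$, so both triangle edges at $a$ point to $a$. One of the other two corners then has indegree $0$ and degree $2$. Its edge to $a$ is unhappy, because $2/3>1/2$. Hence all outlets point away from $z$.

If a leaf edge also pointed away from $z$, we would have $\indeg(z)\le\deg(z)-2$, and that leaf edge would be unhappy.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:relative}]
Consider a relatively stable orientation. For an edge $e$ of the relay network, let $f(e)=1$ if $e$ points downwards and $f(e)=0$ otherwise. Define $y$ by \eqref{eq:y}. By Lemma~\ref{lem:gadgets}, $\indeg(z)=3k_z+1+y(z)$, and therefore
\[
\frac{\indeg(z)}{\deg(z)}=\frac34+\frac{y(z)-1/2}{\deg(z)}.
\]
So an edge of the relay network that points from $a$ to $b$ satisfies
\begin{equation}\label{eq:happy}
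\frac{y(b)-1/2}{\deg(b)}\le\frac{y(a)+1/2}{\deg(a)}.
\end{equation}
The degree of a child is larger than that of its parent, but less than three times as large. We use this to verify (T1) and (T2).

Suppose that some node has $y\le-1$, and let $a$ be a lowest such node. It has a used edge to a child $b$, and $y(b)\ge0$. Then \eqref{eq:happy} gives $\deg(b)\le\deg(a)$, which is false.

Sources and senders have $y\le1$ by \eqref{eq:y}. Any other receiver $b$ with $y(b)\ge2$ has a used link from a sender $a$, and $y(a)\le0$. Then \eqref{eq:happy} gives $\deg(b)\ge3\deg(a)$, which is false. This proves (T1).

An unused edge points from a child $a$ to its parent $b$. If $y(b)=1$ and $y(a)=0$, then \eqref{eq:happy} gives $\deg(a)\le\deg(b)$, which is false. This proves (T2).

By Lemma~\ref{lem:reduction}, $f$ solves the relay problem. So $md/100=\Omega(\Delta^2)$ rounds are needed.
\end{proof}

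\subsection{An algorithm that is independent of the graph size}

We use a push--relabel scheme in the spirit of \cite{GT}. All edges start unoriented. Each non-isolated node $v$ has a \emph{committed load} $\ell(v)$, initially $0$, and holds at most one token. Its indegree is always $\ell(v)$ plus its number of tokens. Its \emph{price} is $\pi(v)=(\ell(v)+1)/\deg(v)$. An oriented edge $(u,v)$ is \emph{tense} if $\pi(u)<\pi(v)$. One step takes $O(1)$ rounds and has three parts.
\begin{enumerate}[label=(\arabic*)]
\item Each node that has a token and no tense incoming edge discards the token and increases its committed load by one.
\item Each node that still has a token proposes along a tense incoming edge, if it has one. Each unoriented edge proposes to an endpoint of minimum price.
\item Each node without a token accepts one proposal, if it received any. The edge is turned towards it and it gets a token. If the proposal came from a node, that node loses its token.
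\end{enumerate}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:relative}]
Prices never decrease. Every oriented edge $(u,v)$ satisfies $\ell(v)/\deg(v)\le\pi(u)$. Indeed, we have $\pi(v)\le\pi(u)$ when the edge is turned towards $v$, and also just before $v$ increases $\ell(v)$. So once all edges are oriented and no tokens remain, the orientation is relatively stable.

Let $A=\Delta(\Delta+1)$. There are at most $A$ possible prices. Suppose that an edge $uv$ is turned towards $v$ and later towards $u$. We have $\pi(v)\le\pi(u)$ on the first occasion and $\pi(u)<\pi(v)$ on the second, so $\pi(v)$ has increased in between. Hence each edge is turned towards $v$ at most $\Delta+1$ times, and $v$ accepts at most $A$ proposals in total.

The price of a node does not change while it holds a token. Let $\sigma_k$ be the largest number of steps for which a token stays at a node whose price is among the $k$ smallest possible values, and let $\sigma_0=0$. In all but at most two of these steps, the node proposes to a neighbor of smaller price. That neighbor either holds a token or accepts a proposal. Therefore
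\[
\sigma_k\le\Delta\cdot A\,(\sigma_{k-1}+1)+2,
\]
which gives $\sigma_A=\Delta^{O(\Delta^2)}$. By the same count, every edge is oriented within $2A(\sigma_A+1)+1$ steps, and no tokens are created after that. A token always moves to a node of smaller price, so it is discarded within $A(\sigma_A+1)$ steps. The total is $\Delta^{O(\Delta^2)}$ rounds.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Supported} A.~Balliu, T.~Boudier, S.~Brandt, and D.~Olivetti. Tight lower bounds in the Supported LOCAL model. PODC 2024. arXiv:2405.00825.

\bibitem{GHZ} A.~Balliu, S.~Brandt, X.~Coiteux-Roy, F.~d'Amore, et al. Distributed quantum advantage for local problems. STOC 2025.

\bibitem{MM} A.~Balliu, S.~Brandt, J.~Hirvonen, D.~Olivetti, M.~Rabie, and J.~Suomela. Lower bounds for maximal matchings and maximal independent sets. \emph{J.\ ACM}, 2021. arXiv:1901.02441.

\bibitem{EdgeCol} A.~Balliu, S.~Brandt, F.~Kuhn, and D.~Olivetti. Distributed edge coloring in time polylogarithmic in $\Delta$. PODC 2022. arXiv:2206.00976.

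\bibitem{Hyper} A.~Balliu, S.~Brandt, F.~Kuhn, and D.~Olivetti. Distributed maximal matching and maximal independent set on hypergraphs. SODA 2023. arXiv:2211.01945.

\bibitem{SO} A.~Balliu, J.~H.~Korhonen, F.~Kuhn, H.~Lievonen, et al. Sinkless orientation made simple. SOSA 2023.

\bibitem{Brandt19} S.~Brandt. An automatic speedup theorem for distributed problems. PODC 2019.

\bibitem{Trees} S.~Brandt, Y.-J.~Chang, J.~Greb\'ik, C.~Grunau, V.~Rozho\v{n}, and Z.~Vidny\'anszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. ITCS 2022.

\bibitem{BKRSU} S.~Brandt, B.~Keller, J.~Rybicki, J.~Suomela, and J.~Uitto. Efficient load-balancing through distributed token dropping. SPAA 2021. arXiv:2005.07761.

\bibitem{BO} S.~Brandt and D.~Olivetti. Truly tight-in-$\Delta$ bounds for bipartite maximal matching and variants. PODC 2020.

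\bibitem{CKP} Y.-J.~Chang, T.~Kopelowitz, and S.~Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. \emph{SIAM J.\ Comput.}, 2019.

\bibitem{CHSW} A.~Czygrinow, M.~Ha\'n\'ckowiak, E.~Szyma\'nska, and W.~Wawrzyniak. Distributed 2-approximation algorithm for the semi-matching problem. DISC 2012.

\bibitem{FKPS} P.~Flor\'een, P.~Kaski, V.~Polishchuk, and J.~Suomela. Almost stable matchings by truncating the Gale--Shapley algorithm. \emph{Algorithmica}, 2010.

\bibitem{GT} A.~V.~Goldberg and R.~E.~Tarjan. A new approach to the maximum-flow problem. \emph{J.\ ACM}, 1988.

\bibitem{GHS} M.~G\"o\"os, J.~Hirvonen, and J.~Suomela. Linear-in-$\Delta$ lower bounds in the LOCAL model. \emph{Distributed Computing}, 2017. arXiv:1304.1007.

\bibitem{HKP} M.~Ha\'n\'ckowiak, M.~Karo\'nski, and A.~Panconesi. On the distributed complexity of computing maximal matchings. SODA 1998.

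\bibitem{HR} J.~Hirvonen and S.~Ranjbaran. Fast, fair and truthful distributed stable matching for common preferences. arXiv:2402.16532, 2024.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 1963.

\bibitem{IMS} R.~W.~Irving, D.~F.~Manlove, and S.~Scott. The stable marriage problem with master preference lists. \emph{Discrete Applied Mathematics}, 2008.

\bibitem{Linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J.\ Comput.}, 1992.

\bibitem{Marks} A.~S.~Marks. A determinacy approach to Borel combinatorics. \emph{J.\ Amer.\ Math.\ Soc.}, 2016.

\end{thebibliography}

\end{document}
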